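# THE SHARP INFEASIBILITY TOLERANCE OF AN INEXACT PROXIMAL DC ALGORITHM FOR THE CARDINALITY CONSTRAINED MEAN-VARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the cardinality constrained mean-variance (CCMV) model is solved by a proximal difference-of-convex (DC) algorithm, dual inner solvers return points that violate the budget equation. We determine how large this violation may be. A three-asset example shows that the sieving strategy of Ding, Song and Yu can stall at an infeasible point, contrary to their convergence theorem. We replace it by two tests on a step of length $s$. The stationarity residual must be at most $\sigma\alpha s$, where $\alpha$ is the proximal parameter and $0<\sigma<1$. The distance to a feasible point that retains the active constraints and subgradients must be at most $\theta s$. If the absolute tolerances $\epsilon_j$ decrease to zero, the covariance matrix has norm at most $L$, and
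$$4\theta^2+\Big(\frac{L+4\sigma\alpha}{L+4\alpha}\Big)^2<1,$$
then every run converges to a stationary point, R-linearly in the number of accepted steps. If the left side exceeds one and $\inf_j j\epsilon_j>0$, a five-asset instance has a nonconvergent run. For such tolerances, a budget violation of $\sqrt{\epsilon_j}\,s$ is safe on all instances, but no fixed multiple of $s$ is. When one convex quadratic constraint is added, this last statement holds with $s^2$ in place of $s$, under an interiority condition. With summable tolerances, the CCMV model needs no sieve.

*Mathematics subject classification:* 65K05, 90C26, 90C31, 91G10.

*Key words:* Sparse portfolio selection, Inexact proximal DC algorithm, Sieving strategy, Infeasible iterates, Sharp threshold.

## 1. Introduction

The cardinality constrained mean-variance (CCMV) model asks for a Markowitz portfolio [2] with at most $K$ assets. Let $Q\succeq0$ be the covariance matrix, $R$ the vector of expected returns, $r$ the return target and $b$ the vector of upper bounds. Put
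$$\mathcal C=\{x\in\mathbb R^n: R^\top x\ge r,\ 0\le x\le b\},\qquad \Omega=\{x\in\mathcal C: e^\top x=1\},$$
and assume $\Omega\neq\emptyset$. The model is
$$\min\{\tfrac12x^\top Qx:\ x\in\Omega,\ \|x\|_0\le K\}.\tag{1.1}$$
Following Gotoh, Takeda and Tono [3], Ding, Song and Yu [1] replace the cardinality constraint by the exact penalty $c(\|x\|_1-\|x\|_{(K)})$. Up to a constant, this gives the difference-of-convex (DC) problem
$$\min_{x\in\Omega}\ \tfrac12x^\top Qx-g(x),\qquad g(x)=c\|x\|_{(K)},\quad c>0.\tag{1.2}$$
A point $x\in\Omega$ is *stationary* if $0\in Qx-\partial g(x)+N_\Omega(x)$. This agrees with the definition in [1], since $N_\Omega=N_{\mathcal C}+\mathbb Re$ on $\Omega$.

In [1], the convex inner problems of the proximal DC algorithm are solved from the dual by a majorized semismooth Newton (mssN) method. Given a center $x$ and $\xi\in\partial g(x)$, the solver returns a *candidate* $(y,u,\Delta,\delta)$, which means that $y\in\mathcal C$ and
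$$\Delta\in Qy+ce-\xi+\alpha(y-x)+ue+N_{\mathcal C}(y),\qquad \delta=e^\top y-1.\tag{1.3}$$
At iteration $j$, the errors must satisfy $\max(\|\Delta\|,|\delta|)\le\epsilon_j$. Throughout this paper, $\{\epsilon_j\}$ is positive, nonincreasing and tends to zero. Let $s=\|y-x\|$, and let $u_x$ be the multiplier stored with $x$. The sieve of [1] accepts $y$ as the next center if
$$\|\Delta\|\le\sigma\alpha s,\qquad |\delta|\le s,\qquad |(u-u_x)(e^\top x-1)|\le\sigma\alpha s^2.\tag{1.4}$$
In the notation of [1], $\sigma=(1-\kappa)/2\in(0,1/2)$. An acceptance is a *serious step* and a rejection is a *null step*. The unusual feature of (1.4) is that the centers may be infeasible by an amount proportional to the step.

Earlier inexact criteria treat infeasibility more cautiously. For convex problems, Rockafellar [4] allows infeasible iterates when the absolute or relative errors are summable. Yang and Toh [5] pair an infeasible point with a feasible one, again with summable errors. Constant relative errors were introduced by Solodov and Svaiter [6], and relative criteria were developed for nonconvex and DC problems in [7, 8]. These criteria evaluate the residual at a point of the domain. The same is true of the recent DC algorithms [9, 10], which admit approximate subgradients. In [9], the subgradient accuracy is bounded by a Bregman distance between consecutive iterates, so it is quadratic in the step. We know of no result that identifies the admissible infeasibility for these methods.

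We first show that the third test in (1.4) can block all progress, so Theorem 4.1(2) of [1] is false as stated. We then replace the last two tests by $\varrho(y)\le\theta s$. Here $\varrho(y)$ is the distance from $y$ to a feasible point that retains its active constraints and subgradients. For $L>0$ and $0<\sigma<1$, define
$$\theta_*=\frac12\sqrt{1-\Big(\frac{L+4\sigma\alpha}{L+4\alpha}\Big)^2}.\tag{1.5}$$
If $\|Q\|\le L$ and $\theta<\theta_*$, the centers converge R-linearly to a stationary point. Neither strong convexity nor nondegeneracy is assumed, and $\theta_*$ does not depend on $n,K,c,R,r$ or $b$.

The constant (1.5) cannot be increased. If $\theta>\theta_*$ and $\inf_jj\epsilon_j>0$, we construct a nonconvergent run. The tolerances used in the experiments of [1] satisfy this condition. The same example shows that deleting the third test in (1.4) is not enough to restore convergence.

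The linear scale depends on the constraints being polyhedral. We give an example with one convex quadratic constraint in which even $|\delta|\le\theta s^2$ fails, for any prescribed $\theta>0$. Under an interiority condition, $|\delta|\le\sqrt{\epsilon_j}\,s^2$ suffices in that setting.

Several tools in the proofs are known. The subgradient is treated as an additional variable, as in [1, 11]. The linear rate uses the error bound argument of Luo and Tseng [12]. Combining quadratic error constraints with a quadratic storage term is standard in the control approach to algorithms [13]. The new ingredients are the distance $\varrho$, the exact inequality in Lemma 3.1, and the examples.

Section 2 gives the stalling example. Section 3 introduces the new tests and a descent inequality, and Section 4 proves convergence. Section 5 proves that (1.5) is sharp. Section 6 treats a quadratic constraint, and Section 7 concludes.

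We write $e$ for the all-ones vector, $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The sum of the $K$ largest absolute entries of $x$ is $\|x\|_{(K)}$, and $N_X(x)$ is the normal cone of $X$ at $x$. The function $g$ is the support function of the polytope $\Xi=\partial g(0)$. Thus $\xi\in\partial g(x)$ if and only if $\xi\in\Xi$ and $x\in N_\Xi(\xi)$. A *run* is an infinite execution of an algorithm with any admissible candidates and subgradients. The letter $M$ denotes constants that do not depend on the iteration.

## 2. Failure of the Sieving Strategy with the Multiplier Test

The third test in (1.4) contains the infeasibility of the old center. Solving the new inner problem more accurately does not reduce this quantity.

**Theorem 2.1.** *Let $c\ge\alpha>0$, $0<\sigma<1/2$, $0<\delta_0\le\min(\epsilon_1,1/10)$ and $0<\eta\le\alpha\delta_0/20$. Take*
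$$n=3,\quad K=2,\quad b=R=e,\quad r=0,\quad Q=\eta e_1e_1^\top,\quad x^0=(0.35,0.35,0.3)\in\Omega.$$
*At $x^0$ there is a candidate with $\Delta=0$ and $\delta=\delta_0$ that passes (1.4). The resulting center $x^1$ has the following properties.*

(1) *Every candidate at $x^1$ with $|\delta|\le\delta_0$, including the exact solution, fails (1.4).*

(2) *The point $x^1$ is infeasible, and no stationary point lies within distance $1/4$ of it.*

*In particular, if $\delta_0=\epsilon_1\le1/10$, all later steps are null steps for every inner solver.*

*Proof.* Here $\mathcal C=[0,1]^3$. Put $f=(1,1,0)$, so that $\partial g(x^0)=\{cf\}$, and set
$$x^1=\frac{1+\delta_0}{2\alpha+\eta}(\alpha,\alpha+\eta,0),\qquad u^1=-\alpha(x^1_2-0.35).$$
Then $0.49\le x^1_1\le x^1_2\le0.56$ and $u^1\le-\alpha(0.15+\delta_0/2)$. The first two coordinates of (1.3) hold with $\Delta=0$. The third holds because $c-0.3\alpha+u^1>0$. Since $s\ge0.3$ and $e^\top x^0=1$, all three tests pass.

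For statement (1), note that $\partial g(x^1)=\{cf\}$. Consider a candidate with $|\delta|\le\delta_0$ that passes the first test, so that $\|\Delta\|\le\alpha s/2$. Put
$$h=\delta_0-\delta\in[0,2\delta_0],\qquad z=x^1-\tfrac h2f\in\mathcal C,\qquad w=y-z.$$
We have $e^\top w=0$, $f^\top w=-y_3$ and $\|Qy\|\le\eta$. Taking the inner product of (1.3) with $w$ gives
$$\alpha\|w\|^2+(c+\alpha h/2)y_3\le(\eta+\alpha s/2)\|w\|.$$
Hence $\|w\|\le\eta/\alpha+s/2$. Since $h\le c/\alpha$, it also follows that
$$s^2=\|w\|^2+hy_3+h^2/2\le(\delta_0/20+s/2)^2+2\delta_0^2.$$
Thus $s\le1.7\delta_0\le0.17$. In particular, $y_1,y_2\in(0,1)$ and $y_3<1$.

If $y_3>0$, subtracting the second coordinate of (1.3) from the third gives $c\le\sqrt2(\alpha s+\|\Delta\|)<\alpha$, a contradiction. So $y_3=0$, and adding the first two coordinates gives
$$2u=\alpha h-\eta y_1+f^\top\Delta\ge\alpha h-\eta-\alpha s/\sqrt2.$$
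From $s\le\|w\|+h/\sqrt2$ we obtain $s\le\sqrt2h+2\eta/\alpha$. Therefore $u\ge-2\eta$ and $u-u^1\ge0.15\alpha$. The third test fails, because
$$|u-u^1|\,\delta_0\ge0.15\alpha\delta_0>\tfrac\alpha2(1.7\delta_0)^2\ge\sigma\alpha s^2.$$

For statement (2), we have $e^\top x^1=1+\delta_0$. Any $x\in\Omega$ within distance $1/4$ of $x^1$ satisfies $x_3<x_i<1$ for $i=1,2$. Hence $\partial g(x)=\{cf\}$, and stationarity would force $\eta x_1=0$, which is false. □

**Remark 2.1.** The mssN method [1, Algorithm 3.4] can produce this run. Start it at a dual point whose only nonzero residual is a budget violation $d\in(0,1/10]$. The dual function is quadratic along the Newton step, so the full step is accepted. One iteration returns
$$\Delta=0,\qquad \delta=\frac{\omega d}{\omega+\alpha^{-1}+(\alpha+\eta)^{-1}},\qquad \omega=\tau_1\min(\tau_2,d),$$
where $\tau_1,\tau_2$ are the majorization parameters. With $\eta=\alpha\delta_0/20$, every sufficiently small $\delta_0$ is obtained in this way and meets the inner stopping test. The same formula gives arbitrarily accurate candidates at $x^1$. The example therefore contradicts [1, Theorem 4.1(2)], whose proof treats only rejections by the first test.

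## 3. An Inexact Proximal DC Algorithm without the Multiplier Test

### 3.1. The repair distance and the algorithm framework

For $x\in\mathcal C$, define
$$\mathcal P(x)=\{z\in\mathcal C: N_{\mathcal C}(x)\subset N_{\mathcal C}(z),\ \partial g(x)\subset\partial g(z)\},\qquad \varrho(x)=\operatorname{dist}(x,\mathcal P(x)\cap\Omega).$$
We call $\varrho(x)$ the *repair distance*. It is $+\infty$ if the intersection is empty. Otherwise, the nearest point of the intersection is the *repair* of $x$.

We use Hoffman's bound [14] in the following form: for a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

**Proposition 3.1.** *There are $H,\bar\delta>0$ such that $\varrho(x)\le H|e^\top x-1|$ whenever $x\in\mathcal C$ and $|e^\top x-1|\le\bar\delta$.*

*Proof.* The set $\mathcal P(x)$ is the intersection of the smallest face of $\mathcal C$ containing $x$ with the normal cone of $\Xi$ along its face $\partial g(x)$. It is therefore one of finitely many polytopes, and it contains $x$. On those polytopes that miss the hyperplane $e^\top z=1$, the function $|e^\top z-1|$ has a positive minimum. Choose $\bar\delta$ below all these minima, and apply Hoffman's bound to the remaining polytopes. □

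**Remark 3.1.** Suppose that $x\ne0$, that only nonnegativity constraints are active at $x$, and that $x/e^\top x\in\mathcal C$. Then $x/e^\top x\in\mathcal P(x)\cap\Omega$, so $\varrho(x)\le|e^\top x-1|$.

We consider three feasibility tests:
$$\text{(A)}\quad\varrho(y)\le\theta s,\qquad\quad\text{(B)}\quad|\delta|\le\sqrt{\epsilon_j}\,s,\qquad\quad\text{(C)}\quad|\delta|\le\sqrt{\epsilon_j}\,s^2.$$
Test (B) requires neither a repair nor any constant of the instance. Test (C) is used only in Section 6.

**Algorithm 3.1.** Inexact proximal DC algorithm with two sieving tests

> **Step 0.** Choose $\alpha>0$, $\sigma\in(0,1)$, $\{\epsilon_j\}$, a feasibility test, $x^0\in\mathbb R^n$ and $\xi^0\in\partial g(x^0)$. Set $k=0$ and $j=1$.
>
> **Step 1.** Compute a candidate at $(x^k,\xi^k)$ with $\max(\|\Delta\|,|\delta|)\le\epsilon_j$. Put $s=\|y-x^k\|$.
>
> **Step 2.** If $\|\Delta\|\le\sigma\alpha s$ and the feasibility test holds, set $x^{k+1}=y$, choose $\xi^{k+1}\in\partial g(y)$, and increase $k$ by one.
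>
> **Step 3.** Increase $j$ by one and go to Step 1.

The index $k$ counts serious steps. Write $d^k=x^k-x^{k-1}$ and $s_k=\|d^k\|$, and let $\Delta^k,\delta_k$ be the errors of the candidate accepted as $x^k$. Both have size at most $\epsilon_k$. By Proposition 3.1, the repair $z^k$ of $x^k$ exists for large $k$. Put $v^k=x^k-z^k$. The algorithm continues from the infeasible point $x^k$, not from $z^k$.

### 3.2. A descent inequality with the exact constant

Fix $L>0$ with $\|Q\|\le L$, and put
$$\lambda=2\alpha+\frac L2,\qquad \nu=\frac1\lambda\Big(1+\frac L{4\sigma\alpha}\Big).$$

**Lemma 3.1.** *There is a symmetric matrix $A$ such that, for all $d,\Delta,v,v'\in\mathbb R^n$,*
$$\begin{aligned}&\tfrac12\langle Qd,d\rangle+\langle Qd,v\rangle+\langle\alpha d-\Delta,\,d+v-v'\rangle+\lambda\langle Av,v\rangle+\lambda\langle(I-A)v',v'\rangle\\&\qquad\ge\lambda\theta_*^2\|d\|^2-\nu\big(\|\Delta\|^2-\sigma^2\alpha^2\|d\|^2\big).\end{aligned}\tag{3.1}$$

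*Proof.* Work in an orthonormal eigenbasis of $Q$. For an eigenvalue $\ell\in[0,L]$, put
$$t=\frac{2\ell}L-1\in[-1,1],\qquad \pi=\alpha(1+\sigma t)>0,\qquad a=\frac{\ell+\pi}{\ell+2\pi}\in(0,1).$$
Let $A$ be diagonal in this basis, with entries $a$.

Consider one coordinate, and use the same letters for the scalar components. With $P=\alpha d-\Delta$ and $U=\ell d/2+P$, its contribution to the left side of (3.1) is
$$\Psi=Ud+(\ell d+P)v-Pv'+\lambda av^2+\lambda(1-a)v'^2.$$
Minimizing over $v$ and $v'$ yields
$$\lambda\Psi\ge\lambda Ud-\frac14\Big(\frac{(\ell d+P)^2}a+\frac{P^2}{1-a}\Big)=\lambda Ud-U^2-\frac{\ell^2(\pi d-P)^2}{4\pi(\ell+\pi)}.$$
The equality follows from the identity
$$\frac{X^2}a+\frac{Y^2}{1-a}=(X+Y)^2+\frac{((1-a)X-aY)^2}{a(1-a)}.$$
Since $\pi\ge\sigma\alpha\ell/L$, we have $\ell^2/(\pi(\ell+\pi))\le L/(\sigma\alpha)$. Moreover, $\pi d-P=\sigma\alpha td+\Delta$ and $U-\lambda d/2=Ltd/4-\Delta$. Therefore
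$$\begin{aligned}\lambda\Psi&\ge\frac{\lambda^2}4d^2-\Big(\frac L4td-\Delta\Big)^2-\frac L{4\sigma\alpha}(\sigma\alpha td+\Delta)^2\\&=\frac{\lambda^2}4d^2-\frac L4\Big(\frac L4+\sigma\alpha\Big)t^2d^2-\lambda\nu\Delta^2\\&\ge\Big[\frac{\lambda^2}4-\Big(\frac L4+\sigma\alpha\Big)^2\Big]d^2-\lambda\nu(\Delta^2-\sigma^2\alpha^2d^2).\end{aligned}$$
The bracket equals $\lambda^2\theta_*^2$. Dividing by $\lambda$ and summing over the coordinates proves (3.1). □

Define
$$E(z,\xi)=\tfrac12\langle Qz,z\rangle-\langle\xi,z\rangle,\qquad V_k=E(z^k,\xi^{k-1})-\tfrac12\langle Qv^k,v^k\rangle+\lambda\langle Av^k,v^k\rangle.$$
The next result uses (1.3) and none of the acceptance tests.

**Proposition 3.2.** *If $k\ge1$ and the repairs $z^k,z^{k+1}$ exist, then*
$$V_{k+1}\le V_k-\lambda\big(\theta_*^2s_{k+1}^2-\|v^{k+1}\|^2\big)+\nu\big(\|\Delta^{k+1}\|^2-\sigma^2\alpha^2s_{k+1}^2\big).\tag{3.2}$$

*Proof.* Write $d=d^{k+1}$. By (1.3) and the definition of the repair,
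$$\Delta^{k+1}-Qx^{k+1}+\xi^k-\alpha d\in N_{\mathcal C}(x^{k+1})+\mathbb Re\subset N_\Omega(z^{k+1}).\tag{3.3}$$
Since $z^k\in\Omega$, this gives
$$\langle Qx^{k+1}-\xi^k+\alpha d-\Delta^{k+1},\,z^{k+1}-z^k\rangle\le0.\tag{3.4}$$
Put
$$B_k=\tfrac12\langle Qz^k,z^k\rangle-\tfrac12\langle Qv^k,v^k\rangle=\tfrac12\langle Qx^k,x^k\rangle-\langle Qx^k,v^k\rangle.$$
From $z^{k+1}-z^k=d+v^k-v^{k+1}$ we obtain
$$\langle Qx^{k+1},z^{k+1}-z^k\rangle=B_{k+1}-B_k+\tfrac12\langle Qd,d\rangle+\langle Qd,v^k\rangle.$$
Also $\xi^k\in\partial g(x^k)\subset\partial g(z^k)$, so $\langle\xi^k,z^k\rangle\ge\langle\xi^{k-1},z^k\rangle$. Substitute these relations in (3.4), and apply Lemma 3.1 with $v=v^k$ and $v'=v^{k+1}$. The result is (3.2). □

## 4. The Convergence of Algorithm 3.1

The following lemma is a form of the error bound for quadratic programs in [12]. We include its short proof.

**Lemma 4.1.** *Let $E$ be a quadratic function, not necessarily convex, and let $Z$ be a nonempty polytope. There are a finite set $\mathcal V\subset\mathbb R$ and a constant $M$ such that*
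$$\operatorname{dist}(E(w),\mathcal V)\le M\operatorname{dist}(0,\nabla E(w)+N_Z(w))^2\qquad\text{for all }w\in Z.$$

*Proof.* For a face $F$ of $Z$, let $N_F$ be the normal cone on its relative interior, and put $X_F=\{w\in F:-\nabla E(w)\in N_F\}$. If $\bar w\in X_F$ and $w\in F$, then $\langle\nabla E(\bar w),w-\bar w\rangle=0$. Hence $|E(w)-E(\bar w)|\le M\|w-\bar w\|^2$. If both points lie in $X_F$, then
$$E(w)-E(\bar w)=\tfrac12\langle\nabla E(w)+\nabla E(\bar w),w-\bar w\rangle=0.$$
So $\mathcal V=\bigcup_FE(X_F)$ is finite. It contains $\min_ZE$.

Let $w$ lie in the relative interior of $F$. If $X_F\ne\emptyset$, Hoffman's bound gives $\operatorname{dist}(w,X_F)\le M\operatorname{dist}(-\nabla E(w),N_F)$, which proves the claim. If $X_F=\emptyset$, then $\operatorname{dist}(-\nabla E(\cdot),N_F)$ has a positive minimum on $F$, and the claim follows because $E$ is bounded on $Z$. □

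We apply the lemma on $Z=\Omega\times\Xi$ at the point $(z^{k+1},\xi^k)$. By (3.3) and $z^k\in N_\Xi(\xi^k)$, the set $\nabla E+N_Z$ at this point contains
$$\big(\Delta^{k+1}-Qv^{k+1}-\alpha d^{k+1},\ z^k-z^{k+1}\big).$$
Consequently,
$$\operatorname{dist}(V_{k+1},\mathcal V)\le M\big(s_{k+1}^2+\|\Delta^{k+1}\|^2+\|v^k\|^2+\|v^{k+1}\|^2\big).\tag{4.1}$$
If $V_k\to V_\infty$ and the right side tends to zero, then $V_\infty\in\mathcal V$. The left side then equals $|V_{k+1}-V_\infty|$ for large $k$.

### 4.1. Finitely many serious steps

**Theorem 4.1.** *Suppose that Algorithm 3.1 uses test (A) with $\theta>0$, or test (B). If a run has only finitely many serious steps, its last center is stationary.*

*Proof.* Let $x$ be the last center and $\xi$ its subgradient. For large $j$, the candidate $y_j$ is rejected and $\varrho(y_j)\le H\epsilon_j$. According to which test fails, $\|y_j-x\|$ is at most $\epsilon_j/(\sigma\alpha)$, $H\epsilon_j/\theta$ or $\sqrt{\epsilon_j}$. Thus $y_j$ and its repair $z_j$ both tend to $x$, and $x\in\Omega$. As in (3.3), the cone $N_\Omega(z_j)$ contains a vector that tends to $\xi-Qx$. The graph of $N_\Omega$ is closed, so $\xi-Qx\in N_\Omega(x)$. □

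### 4.2. Infinitely many serious steps

**Theorem 4.2.** *Let $\|Q\|\le L$. Suppose that Algorithm 3.1 uses test (A) with $0<\theta<\theta_*$, or test (B). If a run has infinitely many serious steps, then $\{x^k\}$ converges R-linearly to a stationary point.*

*Proof.* Under test (B), Proposition 3.1 gives $\|v^k\|\le H\sqrt{\epsilon_k}\,s_k$ for large $k$. So in both cases there is $\theta<\theta_*$ with $\|v^k\|\le\theta s_k$ for large $k$. By (3.2),
$$V_k-V_{k+1}\ge\lambda(\theta_*^2-\theta^2)s_{k+1}^2.\tag{4.2}$$
The sequence $\{V_k\}$ is bounded. Hence it eventually decreases to a limit $V_\infty$, and $s_k\to0$.

Put $W_k=V_k-V_\infty$. For large $k$, (4.1) and (4.2) give
$$0\le W_{k+1}\le M(s_k^2+s_{k+1}^2)\le M_1(W_{k-1}-W_{k+1}).$$
Thus $W_{k+1}\le\frac{M_1}{1+M_1}W_{k-1}$, so $W_k$ decays geometrically. By (4.2), so does $s_k$. Therefore $x^k$ converges R-linearly to a point $x^*$, and $z^k\to x^*\in\Omega$.

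Along a subsequence, $\xi^k\to\xi^*\in\partial g(x^*)$. Passing to the limit in (3.3) gives $\xi^*-Qx^*\in N_\Omega(x^*)$. □

### 4.3. Summable tolerances

The sieve in [1] is motivated by the concern that summable errors do not ensure convergence. For problem (1.2), they do.

**Theorem 4.3.** *Suppose that $\sum_j\epsilon_j<\infty$ and that every candidate is accepted without any test. Then $\sum_ks_k<\infty$, and $\{x^k\}$ converges to a stationary point.*

*Proof.* For large $k$ we have $\|v^k\|\le H\epsilon_k$. Applying (3.2) with any $\sigma\in(0,1)$ gives
$$\lambda\theta_*^2s_{k+1}^2\le V_k-V_{k+1}+M\epsilon_k^2.\tag{4.3}$$
Since $\{V_k\}$ is bounded, it converges and $s_k\to0$. Put $W_k=V_k-V_\infty$. By (4.1) and (4.3), there are $M_1>1$ and $M_2$ such that, for large $k$,
$$|W_{k+1}|\le M_1(W_k-W_{k+1})+M_2\epsilon_k^2.$$
With $\gamma^2=M_1/(1+M_1)<1$, the positive and negative parts of $W_k$ therefore satisfy
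$$W_{k+1}^+\le\gamma^2W_k^++M_2\epsilon_k^2,\qquad W_k^-\le\gamma^2W_{k+1}^-+M_2\epsilon_k^2.$$
Take square roots and sum over $k$. Since $\{W_k\}$ is bounded, we obtain $\sum_k\sqrt{|W_k|}<\infty$. Then (4.3) yields $\sum_ks_k<\infty$. Stationarity of the limit follows as in Theorem 4.2. □

## 5. Sharpness of the Infeasibility Tolerance

The update rule in [1, Section 6.1] satisfies $\epsilon_{j+1}\ge\frac j{j+1}\epsilon_j$. It therefore has the following property.

**Assumption 5.1.** $\inf_{j\ge1}j\epsilon_j>0$.

Both remaining examples use the same auxiliary sequences. For a large integer $N$, let
$$a_k=\frac1{N(k+N)},\qquad k\ge0.\tag{5.1}$$
Then $\sum_ka_k=\infty$. Uniformly in $k\ge1$, we have $a_{k-1}/a_k=1+O(1/N)$ and, under Assumption 5.1, $a_k=O(\epsilon_k/N)$.

Given $\gamma,T>0$, put $t_0=0$ and $t_k=t_{k-1}\pm\gamma a_k$. Use the plus sign until $t_k>T$, then the minus sign until $t_k<-T$, and repeat. The set of cluster points of $\{t_k\}$ is $[-T,T]$, and $|t_k|\le2T$ when $N$ is large.

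**Theorem 5.1.** *Let $\alpha,L,c>0$, $0<\sigma<1$ and $\theta>\theta_*$, and let Assumption 5.1 hold. There is an instance with $n=5$, $K=4$, $b=e$ and $\|Q\|=L$, and a sequence $\{x^k\}$ of $K$-sparse points, with the following properties.*

(1) *For $k\ge1$, the point $x^k$ is a candidate at $x^{k-1}$ with errors at most $\epsilon_k$, and*
$$\|\Delta^k\|\le\sigma\alpha s_k,\qquad \varrho(x^k)\le|\delta_k|\le\theta s_k.$$

(2) *The cluster points of $\{x^k\}$ form a segment of positive length.*

*Proof.* For $\psi\in(0,\pi/2)$, put $\omega=\lambda\sin\psi-L/2$. When $\cos\psi=2\theta_*$, we have $\omega=2\sigma\alpha$. By decreasing this angle slightly, we can choose $\psi$ and $\gamma>0$ such that
$$\cos\psi<2\theta,\qquad|\omega|+\alpha\gamma<2\sigma\alpha.\tag{5.2}$$

We first define the instance. Let
$$R=(0,1,1,1,0),\qquad w_1=\tfrac1{\sqrt6}(0,2,-1,-1,0),\qquad w_2=\tfrac1{\sqrt2}(0,0,1,-1,0).$$
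The vectors $e_1,R,w_1,w_2,e_5$ are mutually orthogonal, and $e=e_1+R+e_5$. Put
$$p=\cos\psi\,e_1+\sin\psi\,w_1,\qquad q=\frac{w_1-p}{\|w_1-p\|},\qquad Q=L\Big(qq^\top+\frac13RR^\top\Big).$$
Then $\|Q\|=L$, $Qw_2=0$, $\langle q,w_1\rangle>0$ and $Qp\in\operatorname{span}(e_1,w_1)$. Since $\langle q,w_1\rangle\langle q,p\rangle=(\sin\psi-1)/2$, we have
$$\langle w_1,(Q+2\alpha I)p\rangle=\omega.\tag{5.3}$$

Choose the target $r<1$ so close to one that the first four entries of
$$\bar x=(1-r)e_1+\frac r3R-(1-r)\frac{\langle q,e_1\rangle}{\langle q,w_1\rangle}w_1$$
lie in $(0,1)$. This point satisfies $e^\top\bar x=1$, $R^\top\bar x=r$ and $Q\bar x=(Lr/3)R$. Choose $T>0$ so that the first four entries of $\bar x+tw_2$ lie in $(0,1)$ for $|t|\le2T$.

Now set
$$x^k=\bar x+(-1)^ka_kp+t_kw_2.$$
Statement (2) is immediate. For large $N$, every $x^k$ lies in $\mathcal C$, and its active constraints are exactly $R^\top x\ge r$ and $x_5\ge0$. The only subgradient of $g$ at $x^k$ is $c(e-e_5)$. Moreover,
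$$d^k=(-1)^k(a_k+a_{k-1})p\pm\gamma a_kw_2,\qquad s_k\ge2a_k,\qquad\delta_k=(-1)^ka_k\cos\psi.$$
The point $x^k-\delta_ke_1$ is feasible and has the same active constraints and subgradient as $x^k$. With (5.2), this gives $\varrho(x^k)\le|\delta_k|\le\theta s_k$.

It remains to verify (1.3). By (5.3),
$$Qx^k+\alpha d^k=\frac{Lr}3R+h_ke_1+\Delta^k,$$
where $h_k=O(a_k)$ and
$$\Delta^k=(-1)^ka_k\big(\omega+O(1/N)\big)w_1\pm\alpha\gamma a_kw_2.$$
For large $N$, (5.2) gives $\|\Delta^k\|\le2\sigma\alpha a_k\le\sigma\alpha s_k$, and we also have $|h_k|\le\min(c,Lr/3)$. Hence (1.3) holds with $u=-h_k$ and the normal vector
$$-\Big(\frac{Lr}3-h_k\Big)R-(c-h_k)e_5\in N_{\mathcal C}(x^k).$$
Both errors are $O(a_k)$, so they are at most $\epsilon_k$ when $N$ is large. □

**Corollary 5.1.** *Let Assumption 5.1 hold, and fix $\alpha>0$ and $\sigma\in(0,1)$. For every $\theta>0$, Algorithm 3.1 with the feasibility test $|\delta|\le\theta s$ has a nonconvergent run on some instance. If $\theta\ge1/2$, as in (1.4), the norm $\|Q\|>0$ of this instance can be prescribed arbitrarily.*

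*Proof.* By (1.5), $\theta_*<1/2$ for every $L>0$, and $\theta_*\to0$ as $L\to\infty$. Apply Theorem 5.1. □

**Remark 5.1.** The cluster points in Theorem 5.1 are optimal, so what fails is convergence of the sequence. If the absolute tolerances are dropped, the same construction with a small constant $a_k$ and $t_k=0$ cycles between two infeasible points.

## 6. The Tolerance under an Additional Quadratic Constraint

Let $\chi$ be a convex quadratic function, such as one arising from a tracking error limit or a market impact cost. In this section, $\mathcal C$ is replaced throughout by
$$\mathcal C'=\{x\in\mathcal C:\chi(x)\le0\}.$$

**Assumption 6.1.** The number $1$ is an interior point of the interval $\{e^\top x:x\in\mathcal C'\}$.

A standard Kurdyka–Łojasiewicz argument [7, 15] shows that the quadratic scale is sufficient.

**Theorem 6.1.** *Under Assumption 6.1, the centers of every run of Algorithm 3.1 with test (C) converge to a stationary point.*

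*Proof.* See Appendix A.1. □

The next example shows that the factor $\sqrt{\epsilon_j}$ in test (C) cannot be replaced by any universal constant.

**Theorem 6.2.** *Let $\alpha,\theta>0$, $0<\sigma<1$ and $c\ge15\alpha/(2\theta)$, and let Assumption 5.1 hold. There is an instance with $n=5$ and $K=4$, satisfying Assumption 6.1, on which Algorithm 3.1 with the feasibility test $|\delta|\le\theta s^2$ has a nonconvergent run.*

*Proof.* Let $f=(1,1,1,1,0)$, and let $w_1,w_2,w_3$ be orthonormal vectors orthogonal to $f$ and $e_5$. Put $\mu=\theta/5$, $\beta=\sigma/6$ and $p=\beta w_2-w_1$. Take
$$b=R=e,\qquad r=0,\qquad Q=\alpha w_1w_1^\top,\qquad\chi(x)=f^\top x+\mu(p^\top x)^2-1.$$
The set $\mathcal C'$ contains $0$ and $f/4+e_5$, so Assumption 6.1 holds.

Use the sequences $a_k,t_k$ of Section 5 with $\gamma=\sigma/4$ and $T=1/16$. Let $m_k=1$ for even $k$ and $m_k=2$ for odd $k$. Define
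$$\delta_k=-\mu(3-m_k)^2a_k^2,\qquad x^k=\frac{1+\delta_k}4f+m_ka_kw_1+\frac3\beta a_kw_2+t_kw_3.$$
This sequence does not converge. We have $e^\top x^k=1+\delta_k$, $p^\top x^k=(3-m_k)a_k$ and $\chi(x^k)=0$. For large $N$, the first four entries of $x^k$ lie in $(0,1)$, and the fifth is zero. So $x^k\in\mathcal C'$ and $\partial g(x^k)=\{cf\}$.

The steps are
$$d^k=(m_k-m_{k-1})a_kw_1\pm\gamma a_kw_3+O(a_k/N).$$
Thus $s_k\ge(1-O(1/N))a_k$, and $|\delta_k|\le4\mu a_k^2\le\theta s_k^2$ for large $N$.

Put $\zeta_k=0$ for even $k$ and $\zeta_k=3\alpha/(2\mu)\le c$ for odd $k$. In (1.3), take $u=-\zeta_k$ and the normal vector $\zeta_k\nabla\chi(x^k)-(c-\zeta_k)e_5$. The residual is
$$\begin{aligned}\Delta^k&=\alpha m_ka_kw_1+\alpha d^k+2\mu\zeta_k(3-m_k)a_kp\\&=3\alpha\beta(m_k-1)a_kw_2\pm\alpha\gamma a_kw_3+O(a_k/N).\end{aligned}$$
Hence $\|\Delta^k\|\le\frac34\sigma\alpha a_k+O(a_k/N)\le\sigma\alpha s_k$ for large $N$. Both errors are $O(a_k)$, so they are at most $\epsilon_k$. Every candidate is therefore admissible and accepted. □

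**Remark 6.1.** In this run $s_k=O(\epsilon_k/N)$. For large $N$, it therefore also passes test (B), and any given test $|\delta|\le\theta's^\tau$ with $\theta'>0$ and $0<\tau<2$. A single instance thus rules out all exponents below two.

## 7. Conclusions

The multiplier test of [1] can stall the algorithm at an infeasible point. It can be removed if the feasibility test is tightened. For the CCMV model, test (B) is a replacement that needs no data-dependent constant and gives R-linear convergence in the number of serious steps. When the tolerances decay no faster than $1/j$, the exact threshold for the relative repair distance is (1.5). For the same tolerances, one convex quadratic constraint changes the admissible budget violation from the scale of the step to the scale of its square.

We have not decided the boundary case $\theta=\theta_*$. Theorems 5.1 and 6.2 concern all inner solutions that pass the tests, and we do not claim that the mssN method produces those two runs.

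## Appendix

### A.1. The proof of Theorem 6.1

*Proof.* Choose $\omega>0$ and $y^\pm\in\mathcal C'$ with $e^\top y^\pm=1\pm\omega$. For a candidate of the run, the vector $G=Qy-\xi+\alpha(y-x)-\Delta$ is bounded, and (1.3) gives
$$\langle G+(u+c)e,\,y^\pm-y\rangle\ge0.$$
Hence there is a constant $U$ such that $|u+c|\le U$ whenever $|\delta|\le\omega/2$.

Suppose first that there are finitely many serious steps. Every later candidate satisfies $s\le\max(\epsilon_j/(\sigma\alpha),\epsilon_j^{1/4})$, which tends to zero. Passing to the limit in (1.3) along a subsequence on which $u$ converges shows that the last center is stationary.

Suppose now that there are infinitely many serious steps. Take the inner product of (1.3) with $d^{k+1}$. Using $Q\succeq0$ and $E(x^k,\xi^k)\le E(x^k,\xi^{k-1})$, we obtain, for large $k$,
$$E(x^{k+1},\xi^k)\le E(x^k,\xi^{k-1})-(1-\sigma)\alpha s_{k+1}^2+U(|\delta_k|+|\delta_{k+1}|).$$
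Put $\Phi_k=E(x^k,\xi^{k-1})+U|\delta_k|$. By test (C), for large $k$,
$$\Phi_k-\Phi_{k+1}\ge\tfrac12(1-\sigma)\alpha s_{k+1}^2.\tag{A.1}$$
So $\Phi_k$ eventually decreases to a limit $\Phi_\infty$.

Define $\Phi(x,\xi,\tau)=E(x,\xi)+U\tau^2$ on the compact set
$$\{(x,\xi,\tau)\in\mathcal C'\times\Xi\times\mathbb R:\ e^\top x-1=\tau|\tau|\},$$
and put $\Phi=+\infty$ elsewhere. This function is semialgebraic and continuous on its domain. Let $\tau_k|\tau_k|=\delta_k$ and $w^k=(x^k,\xi^{k-1},\tau_k)$, so that $\Phi(w^k)=\Phi_k$.

Let $u_k$ be the multiplier of $x^k$. Adding the continuously differentiable term $(u_k+c)(e^\top x-1-\tau|\tau|)$ does not change $\Phi$. By (1.3) and $x^{k-1}\in N_\Xi(\xi^{k-1})$, the vector
$$\big(\Delta^k-\alpha d^k,\ -d^k,\ 2U\tau_k-2(u_k+c)|\tau_k|\big)$$
is therefore a Fréchet subgradient of $\Phi$ at $w^k$. Since $|\tau_k|\le\epsilon_1^{1/4}s_k$, we have $\operatorname{dist}(0,\partial\Phi(w^k))\le Ms_k$.

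If $\Phi_k=\Phi_\infty$ for some large $k$, all later steps vanish by (A.1). Otherwise we use the uniform Kurdyka–Łojasiewicz inequality [15, Lemma 6]. It applies to a proper lower semicontinuous semialgebraic function that is constant on a compact set, here the cluster set of $\{w^k\}$. It provides a continuous concave function $\varphi\ge0$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(\Phi(w)-\Phi_\infty)\operatorname{dist}(0,\partial\Phi(w))\ge1$$
whenever $w$ is sufficiently near that set and $\Phi(w)-\Phi_\infty$ is positive and sufficiently small.

Put $\varphi_k=\varphi(\Phi_k-\Phi_\infty)$. Concavity and (A.1) give $s_{k+1}^2\le Ms_k(\varphi_k-\varphi_{k+1})$ for large $k$, and hence
$$2s_{k+1}\le s_k+M(\varphi_k-\varphi_{k+1}).$$
Summation yields $\sum_ks_k<\infty$, so $\{x^k\}$ converges. Passing to the limit in (1.3) along a subsequence on which $(\xi^{k-1},u_k)$ converges shows that the limit is stationary. □
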